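# Averages of a Countable Family of Nonexpansive Mappings in Arbitrary Banach Spaces: Exact Criteria for Powers and for Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an infinite convex combination of nonexpansive self-mappings of a bounded closed convex set. For two classes of families, we determine the weights for which its fixed points are the common fixed points in every Banach space. For the powers of one mapping, with positive first weight, the criterion is the divergence of an explicit integral. In particular, the Cho–Wang scheme with $\alpha_n=(n+1)^{-\beta}$, $0<\beta\le1$, applied to the powers, always produces approximate fixed points if and only if $\beta\ge1/2$. For representations of a countable group, in which the identity may act as a retraction, the criterion is that two random walks can be scheduled to meet. For symmetric generating weights this means recurrence. A countable abelian group carries suitable generating weights if and only if its rank is at most three.

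## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be bounded, closed and convex, with diameter $D>0$. We call $T:C\to C$ nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on $C$, and we write $F(T)$ for its fixed point set. Let $\{\alpha_n\}$ be nonincreasing, with $\alpha_0=1$ and $\alpha_n\to0$, and put $w_i=\alpha_{i-1}-\alpha_i$. Given nonexpansive mappings $T_1,T_2,\dots$ and a contraction $f$, consider the scheme

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^nw_iT_ix_n,\quad\forall n\ge1.\tag{1.1}$$

Cho and Wang proposed it for variational inequalities. With a constant auxiliary parameter, their result is as follows.

**Theorem CW** (see [1, Lemma 3.4 and Theorem 3.5]). *Let the $T_i$ be nonexpansive self-mappings of a Hilbert space with a common fixed point. Let $f=I-\lambda V$ be the contraction formed from the strongly monotone operator $V$ considered in* [1]. *If $\{\alpha_n\}$ is strictly decreasing and $\sum\alpha_n=\infty$, then*

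$$\lim_{n\to\infty}\|x_n-T_ix_n\|=0,\quad\forall i\ge1,\tag{1.2}$$

*and $\{x_n\}$ converges strongly to the solution of the variational inequality for $V$ over $\bigcap_iF(T_i)$.*

In every Banach space, the same argument gives $\|x_n-Sx_n\|\to0$, where $S=\sum_iw_iT_i$. The inner product is first needed to pass from $S$ to the individual mappings. The basic form of this step is the identity

$$F(S)=\bigcap_{i=1}^\infty F(T_i).\tag{1.3}$$

Two classical theorems provide it. The first uses the geometry of the space and the second uses the structure of the family.

**Theorem B** (see [2]). *If $X$ is strictly convex, all weights are positive and the $T_i$ have a common fixed point, then* (1.3) *holds.*

**Theorem K** (see [3]). *Let $X$ be any Banach space. If $S$ is a convex combination of finitely many powers of a nonexpansive mapping $T$, and $T$ itself has positive weight, then $F(S)=F(T)$.*

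Some hypothesis is necessary. On $[-1,1]^2$ with the maximum norm, the mappings $(s,t)\mapsto(s,\pm s)$ have only one common fixed point, while their average fixes a segment.

Without strict convexity, Suzuki [4] characterized the common fixed points of commutative semigroups by invariant means, under assumptions of compactness type. He also showed that the Cesàro means of a semigroup orbit may converge to its starting point although that point is not fixed [5]. For groups of *affine* mappings, (1.3) is a statement about bounded harmonic functions. It then holds for all generating weights on an abelian group [6], and for suitable weights on every countable amenable group [7]; see also [8].

In this paper, we find exactly which weights give (1.3) in all Banach spaces, both for powers and for groups. The answers differ sharply from the affine ones.

(i) Let $T_i=T^i$, $w_1>0$ and $W(\theta)=\sum_jw_je^{\mathrm ij\theta}$. Then (1.3) holds for all $X$, $C$ and $T$ if and only if

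$$\int_{-\pi}^{\pi}\frac{d\theta}{|1-W(\theta)|^2}=\infty.\tag{1.4}$$

When $\sum\alpha_n=\infty$, the same condition is necessary and sufficient for (1.1) always to satisfy (1.2). We also find, within a factor $4/w_1$, the best bound for $\|x-Tx\|$ in terms of $\|x-Sx\|$ (Theorems 3.5 and 3.7).

(ii) A *representation* of a countable group $G$ is a family of nonexpansive mappings $T_g:C\to C$ with $T_gT_h=T_{gh}$. As is customary for semigroups, we do not require $T_e=I$. Let $\mu$ be a *generating* probability, that is, one whose support generates the group $G$. We call $\mu$ *detecting* if

$$F\Big(\sum_g\mu(g)T_g\Big)=\bigcap_gF(T_g)$$

for every representation in every Banach space. We prove that $\mu$ is detecting if and only if two $\mu$-random walks, moved one at a time, can be made to meet from any starting points with probability arbitrarily close to one. For symmetric $\mu$, this is recurrence (Theorem 3.3 and Corollary 3.4).

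(iii) A countable abelian group carries a detecting probability if and only if its rank $\dim(G\otimes\mathbb Q)$ is at most three (Theorem 3.12). No symmetry or moment condition is imposed.

Result (iii) should be compared with Dudley's theorem [9], in which recurrent walks exist exactly up to rank two. We follow his method to pass from finitely generated groups to countable ones. Condition (1.4) is known in probability as the condition for two independent renewal processes to meet infinitely often; see [10, 11]. Our example in $L^1$ combines a mapping of Alspach's type [12] with the idea of the Hammond–Sheffield urn [11]. Scheduled random walks appear in [13], and the convolution exponentials in Lemma 3.11 are suggested by Wiener–Hopf factorization [14].

## 2. Preliminaries

The letters $c$ and $M$ denote positive constants which may depend on the weights and may change from line to line. We write $A\asymp B$ when $cB\le A\le MB$. For a function $v$ on a group, put $\check v(g)=v(g^{-1})$, and call $v$ *even* if $\check v=v$. The unit mass at $g$ is $\mathbf 1_g$. For an abelian group $G$, integrals over the dual group $\widehat G$ refer to its Haar probability.

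The first lemma follows the argument of [1, Lemma 3.3].

**Lemma 2.1.** *Let $T_i:C\to C$ be nonexpansive and let $f:C\to C$ be a contraction with coefficient $\rho<1$. For $n>m\ge1$, the scheme* (1.1) *satisfies*

$$\|x_n-Sx_n\|\le2\alpha_mD+D\exp\Big(-(1-\rho)\sum_{k=m+1}^n\alpha_k\Big).$$

*In particular, $\|x_n-Sx_n\|\to0$ if $\sum\alpha_n=\infty$.*

*Proof.* Put $s_n=\|x_{n+1}-x_n\|$. From

$$x_{n+1}-x_n=\alpha_n(f(x_n)-f(x_{n-1}))+\sum_{i=1}^nw_i(T_ix_n-T_ix_{n-1})+w_n(T_nx_{n-1}-f(x_{n-1}))$$

we get $s_n\le(1-(1-\rho)\alpha_n)s_{n-1}+w_nD$. Iterate this inequality, and use $\sum_{k>m}w_k=\alpha_m$ and $\|x_{n+1}-Sx_n\|\le\alpha_nD$. □

A metric space $E$ is *injective* if every nonexpansive mapping from a subset of a metric space into $E$ extends nonexpansively to the whole space. A product of copies of $[0,1]$ with the supremum metric is injective.

**Lemma 2.2** (see [15, 16]). *Every metric space $Y$ is a subspace of an injective space $E$ such that the identity is the only nonexpansive self-mapping of $E$ fixing $Y$ pointwise.*

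**Lemma 2.3** (see [17, 18]). *Let $G$ be a group generated by a finite set $\Sigma$.*

(1) *$G$ carries a symmetric generating probability with recurrent random walk if and only if it has a subgroup of finite index isomorphic to $\mathbb Z^d$ with $d\le2$.*

(2) *Unless $G$ is virtually nilpotent with growth degree at most four, it satisfies the Nash inequality*

$$\|v\|_2^{14/5}\le M\|v\|_1^{4/5}\sum_{g\in\Sigma}\|v-\mathbf 1_g*v\|_2^2,\quad\forall v\in\ell^1(G).$$

Now let $\mu$ be any probability on a countable group $G$, and put

$$L\chi(h)=\sum_g\mu(g)\chi(g^{-1}h)=(\mu*\chi)(h),\qquad R\chi(h)=\sum_g\mu(g)\chi(hg).$$

For $0<r\le1$, define $\psi_{r,0}=\mathbf 1_e$ and

$$\psi_{r,n+1}(e)=1,\qquad\psi_{r,n+1}(h)=r\max\{L\psi_{r,n}(h),R\psi_{r,n}(h)\},\quad\forall h\ne e.\tag{2.1}$$

These functions take values in $[0,1]$ and increase with $n$ and $r$. Let $\psi_r=\lim_n\psi_{r,n}$.

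To interpret this, place two walkers at $a$ and $b$. At each step, choose one of them and then multiply its position on the right by a new sample from $\mu$. The supremum, over all rules of choice, of the probability that they meet is $\psi_1(a^{-1}b)$.

**Lemma 2.4.** (1) *The function $\psi_r$ is even, $\psi_r=r\max\{L\psi_r,R\psi_r\}$ off $e$, and $\psi_r\uparrow\psi_1$ as $r\uparrow1$.*

(2) *If $\chi\ge0$ is even, $\chi(e)=1$ and $\chi\ge rL\chi$, then $\chi\ge\psi_r$. In particular, $\psi_1\not\equiv1$ if some finite even function $H\ge0$ satisfies $\mu*H\le H$ with strict inequality at $e$.*

(3) *The function $d_r(a,b)=1-\psi_r(a^{-1}b)$ is a left invariant pseudometric on $G$.*

*Proof.* For even $\chi$ we have $R\chi(h)=L\chi(h^{-1})$. Induction in (2.1) therefore shows that $\psi_{r,n}$ is even, that $\psi_{r,n}\ge r^n\psi_{1,n}$, and that $\psi_{r,n}\le\chi$ for $\chi$ as in (2). This gives (1) and the first part of (2). For the second part, take $\chi=H/H(e)$ to get $L\psi_1(e)<1$.

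For (3), write $\Psi_n(a,b)=\psi_{r,n}(a^{-1}b)$ and $\Psi=\lim_n\Psi_n$. We prove by induction on $m+n$ that

$$\Psi_m(a,b)+\Psi_n(b,k)-1\le\Psi(a,k),\quad\forall a,b,k\in G.\tag{2.2}$$

This is clear if $a=b$ or $b=k$, and then also if $m=0$ or $n=0$. Otherwise each of the two terms is a maximum over moving one of its two arguments.

Suppose that the first maximum is attained by moving $a$. Since $\Psi_n(b,k)-1\le0$, the left side of (2.2) is at most

$$r\sum_g\mu(g)\big[\Psi_{m-1}(ag,b)+\Psi_n(b,k)-1\big]\le r\sum_g\mu(g)\Psi(ag,k)\le\Psi(a,k).$$

The same argument applies if the second maximum is attained by moving $k$. In the remaining case both are attained by moving $b$, and the left side equals

$$r\sum_g\mu(g)\big[\Psi_{m-1}(a,bg)+\Psi_{n-1}(bg,k)\big]-1\le\Psi(a,k).$$

Letting $m,n\to\infty$ gives the triangle inequality. □

For walks which move in one direction, $\psi_r$ can be computed.

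**Lemma 2.5.** *Let $G$ be abelian, written additively, and let $\ell:G\to\mathbb R$ be a homomorphism which is positive on the support of $\mu$. Put $u_r=\sum_{n\ge0}r^n\mu^{*n}$ and $U_r=\|u_r\|_2^2\in[1,\infty]$. Then, for $0<r\le1$,*

$$U_r=\int_{\widehat G}|1-r\hat\mu|^{-2},\qquad1-r\sum_g\mu(g)\psi_r(g)=\frac1{U_r}.\tag{2.3}$$

*If $U_r<\infty$, then $\psi_r=u_r*\check u_r/U_r$, and $\psi_r(h)=rL\psi_r(h)$ whenever $\ell(h)>0$.*

*Proof.* First let $r<1$. The first formula is Parseval's identity. The function $K=u_r*\check u_r/U_r$ is bounded and even, $K(0)=1$, and

$$K-rLK=\check u_r/U_r\ge0,\qquad K-rRK=u_r/U_r\ge0.$$

At $h\ne0$, the first difference vanishes if $\ell(h)\ge0$ and the second vanishes if $\ell(h)\le0$. Thus $K=r\max\{LK,RK\}$ off $0$. Hence $\|K-\psi_r\|_\infty\le r\|K-\psi_r\|_\infty$, so $K=\psi_r$. Evaluation at $0$, where $u_r(0)=1$, gives the second formula.

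Now let $r\uparrow1$. The integrals converge to $\int|1-\hat\mu|^{-2}$, by Fatou's lemma and the inequality $|1-r\hat\mu|\ge r|1-\hat\mu|$. The other assertions follow by monotone convergence. □

**Lemma 2.6.** *Let $m(t)=\sum_jw_j\min\{j,t\}$, so that $m(n)=\alpha_0+\dots+\alpha_{n-1}$. For $0<\theta\le1$, we have $|1-W(\theta)|\le2\theta\,m(1/\theta)$. If $\{w_j\}$ is nonincreasing, then also $|1-W(\theta)|\ge c\,\theta\,m(1/\theta)$.*

*Proof.* The upper bound follows from $|1-e^{\mathrm ij\theta}|\le\min\{j\theta,2\}$. For the lower bound, write

$$1-W(\theta)=(1-e^{\mathrm i\theta})\sum_k(w_k-w_{k+1})\Phi_k,$$

where

$$\Phi_k=\sum_{n=0}^{k-1}(k-n)e^{\mathrm in\theta}=\frac k2+\frac{\sin^2(k\theta/2)}{2\sin^2(\theta/2)}+\mathrm i\,\frac{k\sin\theta-\sin k\theta}{4\sin^2(\theta/2)}.$$

The real and imaginary parts are nonnegative. The former is at least $k^2/5$ if $k\theta\le\pi$, and the latter is at least $k/(2\theta)$ if $k\theta>\pi$. So their sum is at least $\frac15\sum_{j\le k}\min\{j,1/\theta\}$. Multiply by $w_k-w_{k+1}$ and sum over $k$. □

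## 3. Main Results

Throughout this section, $\delta\ge0$ and $r=1/(1+\delta)$. We begin with a countable group $G$ and a generating probability $\mu$, and write $S=\sum_g\mu(g)T_g$.

**Lemma 3.1.** *For every representation, $\|x-Sx\|\le\delta D$ implies*

$$\|T_gx-T_hx\|\le2D\,d_r(g,h),\quad\forall g,h\in G.$$

*If $\delta=0$, the factor $2$ can be omitted.*

*Proof.* Put $\phi(h)=\|T_ex-T_hx\|/D\in[0,1]$. Applying $T_g$ and $T_{g^{-1}}$ shows that $\|T_gx-T_hx\|=D\phi(g^{-1}h)$. In particular, $\phi$ is even. Moreover,

$$D\phi(h)=\|T_ex-T_eT_hx\|\le\|x-T_hx\|\le\delta D+D\,L\phi(h).$$

Thus $\chi=1-\phi/2\ge1/2$ satisfies $L\chi\le\chi+\delta/2\le(1+\delta)\chi$. Lemma 2.4(2) gives $\chi\ge\psi_r$. If $\delta=0$, use $\chi=1-\phi$ instead. □

**Lemma 3.2.** *There are a representation on a set of diameter one and a point $x$ such that $\|x-Sx\|\le\delta$ and $\|T_gx-T_hx\|=d_r(g,h)$ for all $g,h\in G$.*

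*Proof.* Let $(Y,d)$ be the metric quotient of $(G,d_r)$, and let $o$ be the class of $e$. The group acts on $Y$ by isometries. For a bounded function $v$ on $Y$, put $\Lambda v=v(o)-\sum_g\mu(g)v(go)$. Since $L\psi_r-\psi_r\le\delta$, we have $\Lambda d(\cdot,z)\le\delta$ for every $z\in Y$.

For $y,z\in Y$ and $t\in[0,1]$, consider

$$v=t\,d(\cdot,z)+(1-t)(1-d(\cdot,y)).$$

This function is nonexpansive, takes values in $[0,1]$, and satisfies $v(y)-v(z)=d(y,z)$. We have $\Lambda v\le\delta$ for $t=1$ and $\Lambda v\ge-\delta$ for $t=0$. Hence some $t$ gives $|\Lambda v|\le\delta$. Call the resulting function $v_{yz}$. Then $J=(v_{yz})$ is an isometric embedding of $Y$ into $C=[0,1]^{Y\times Y}\subset\ell^\infty(Y\times Y)$, and

$$\Big\|Jo-\sum_g\mu(g)J(go)\Big\|\le\delta.\tag{3.1}$$

Take $E\supset Y$ as in Lemma 2.2, and extend each $g$ to a nonexpansive mapping $\bar g:E\to E$. Every composition of these extensions which fixes $Y$ pointwise is the identity. Hence $\overline{g^{-1}}$ is the inverse of $\bar g$, and $\bar g\bar h=\overline{gh}$.

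Extend $J$ to a nonexpansive mapping $E\to C$, and extend the inverse of $J|_Y$ to a nonexpansive mapping $P:C\to E$. Since $PJ$ fixes $Y$, it is the identity of $E$. Therefore $T_g=J\bar gP$ is a representation. For $x=Jo$ we have $T_gx=J(go)$, and (3.1) finishes the proof. □

**Theorem 3.3.** *For a generating probability $\mu$ on a countable group, the following are equivalent:*

(a) *$\mu$ is detecting;*

(b) *in every representation, $\|x_n-Sx_n\|\to0$ implies $\|x_n-T_hx_n\|\to0$ for all $h\in G$;*

(c) *$\psi_1\equiv1$.*

*Moreover, for every generating $\mu$, the largest value of $\|T_gx-T_hx\|/D$ over all representations and all $x\in F(S)$ is $1-\psi_1(g^{-1}h)$.*

*Proof.* Lemmas 3.1 and 3.2 with $\delta=0$ give the last assertion, and hence (a)⇒(c). Constant sequences give (b)⇒(a).

Assume (c) and let $\|x_n-Sx_n\|\to0$. By Lemmas 3.1 and 2.4(1), $\|T_gx_n-T_hx_n\|\to0$ for all $g,h$. Dominated convergence now gives

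$$\|x_n-T_hx_n\|\le\|x_n-Sx_n\|+\sum_g\mu(g)\|T_gx_n-T_hx_n\|\longrightarrow0.\qquad\square$$

**Corollary 3.4.** (1) *A symmetric generating probability is detecting if and only if its random walk is recurrent. A finitely generated group carries such a probability if and only if it is virtually $\mathbb Z^d$ with $d\le2$.*

(2) *A finitely generated group which carries any detecting probability is virtually nilpotent with growth degree at most four.*

*Proof.* (1) If the walk is recurrent, the inequality $R\psi_1\le\psi_1$ forces $\psi_1$ to be constant. If it is transient, apply Lemma 2.4(2) to $H=\sum_{n\ge0}\mu^{*n}$. The second statement follows from Lemma 2.3(1).

(2) Suppose that $G$ is not of this kind. Choose a finite generating set $\Sigma$ in the support of $\mu$, and put $\nu=(\mathbf 1_e+\mu)/2$. We have

$$\|v\|_2^2-\|\nu*v\|_2^2=\frac12\sum_{g,h}\nu(g)\nu(h)\|\mathbf 1_g*v-\mathbf 1_h*v\|_2^2.$$

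By Lemma 2.3(2), the numbers $y_n=\|\nu^{*n}\|_2^2$ satisfy $y_{n+1}\le y_n-cy_n^{7/5}$. So $y_n=O(n^{-5/2})$, and $\Gamma=\sum_{n\ge0}\nu^{*n}\in\ell^2(G)$. The function $H=\Gamma*\check\Gamma$ is bounded and even, and $H-\mu*H=2\check\Gamma$. By Lemma 2.4(2), $\mu$ is not detecting. □

Next we treat the powers of one mapping, which need not be invertible. Until the end of Corollary 3.8, assume $w_1>0$ and put $S=\sum_iw_iT^i$. Let $\psi_r,u_r,U_r$ be associated with $\mu=\sum_iw_i\mathbf 1_i$ on $\mathbb Z$. Thus

$$U_r=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{|1-rW(\theta)|^2}.$$

**Theorem 3.5.** (1) *If $T:C\to C$ is nonexpansive and $\|x-Sx\|\le\delta D$, then*

$$\sum_iw_i\|x-T^ix\|\le\frac{2D}{U_r}.$$

*If $\delta=0$, the factor $2$ can be omitted.*

(2) *Suppose that $U_r<\infty$, and let $C=\{y\in c_0:0\le y_k\le1\text{ for all }k\}$. There are a nonexpansive mapping $T:C\to C$ without fixed points and a point $x\in C$ such that*

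$$\|x-Sx\|\le\delta,\qquad\|x-Tx\|\ge\frac1{2U_r}.$$

*If $\delta=0$, then also $\sum_iw_i\|x-T^ix\|=1/U_1$.*

*Proof.* (1) Put $\phi(n)=\|x-T^{|n|}x\|/D$ for $n\in\mathbb Z$. Since $\|T^ix-T^nx\|\le D\phi(n-i)$, we have $\phi(n)\le\delta+L\phi(n)$ for $n\ge1$.

Let $\delta>0$. As in Lemma 3.1, $\chi=1-\phi/2$ satisfies $\chi\ge rL\chi$ on the positive integers. There $\psi_r=rL\psi_r$, by Lemma 2.5. Both functions are even and equal $1$ at $0$. Hence

$$0\le\sup(\psi_r-\chi)\le r\sup(\psi_r-\chi),$$

so $\phi\le2(1-\psi_r)$. Now apply (2.3). If $\delta=0$, the same comparison works for $\chi=1-\phi$ and every parameter smaller than one. It gives $\phi\le1-\psi_1$.

(2) Write $\psi=\psi_r$. By Lemma 2.5, $\psi$ vanishes at infinity. Since $u_r(0)=1$ and $u_r$ vanishes on the negative integers,

$$1-\psi(n)=\frac{\|u_r-u_r(\cdot-n)\|_2^2}{2U_r}\ge\frac1{2U_r},\quad\forall n\ge1.\tag{3.2}$$

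For $n\ge0$, put $y^n=(\psi(k-n))_{k\ge1}\in C$. Let $0\le m<n$. By Lemma 2.4(3), $|\psi(k-n)-\psi(k-m)|\le1-\psi(n-m)$ for every integer $k$, with equality at $k=n$. Therefore

$$\|y^n-y^m\|=1-\psi(n-m)\ge|\psi(n)-\psi(m)|.\tag{3.3}$$

Define

$$\xi(y)=\sup_{n\ge0}\max\{0,\psi(n)-\|y-y^n\|\},\qquad Ty=(\xi(y),y_1,y_2,\dots).$$

The function $\xi:C\to[0,1]$ is nonexpansive, and so is $T$. By (3.3), $\xi(y^n)=\psi(n)$, and hence $Ty^n=y^{n+1}$.

Let $x=y^0$. The relation $\psi(k)=rL\psi(k)$ for $k\ge1$ says that $x=rSx$. Thus $\|x-Sx\|=\delta\|x\|\le\delta$. Since $\|x-T^ix\|=1-\psi(i)$, the other estimates follow from (3.2) and (2.3).

Finally, a fixed point of $T$ would be a constant sequence in $c_0$, and hence zero. But $\xi(0)\ge1-\|y^0\|>0$ by (3.2). □

The next example concerns the scheme (1.1) itself. Here the domain is weakly compact and $T$ has fixed points.

**Lemma 3.6.** *Suppose that $\sum\alpha_n=\infty$ and $U_1<\infty$. On $C=\{x\in L^1([0,1]^{\mathbb N}):0\le x\le1\}$, define*

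$$(Tx)(t_1,t_2,\dots)=\begin{cases}1,&t_1<x(t_2,t_3,\dots),\\0,&\text{otherwise.}\end{cases}$$

*Then $T$ is an isometry fixing the constants $0$ and $1$. The scheme* (1.1) *with $T_i=T^i$, $f\equiv1/2$ and $x_1=1/2$ satisfies*

$$\liminf_{n\to\infty}\|x_n-Tx_n\|_1\ge\frac1{4U_1}.$$

*Proof.* Integration in $t_1$ shows that $T$ preserves distances and integrals. In particular, $\int x_n=1/2$.

Let $E_k$ be the conditional expectation given $(t_j)_{j\ge k}$, and put

$$q_0(x)=\Big(\int x(1-x)\Big)^{1/2},\qquad q_k(x)=\|E_kx-E_{k+1}x\|_2,\quad\forall k\ge1.$$

By orthogonality and the zero-one law, $\sum_{k\ge1}q_k(x)^2$ is the variance of $x$. Hence

$$\sum_{k\ge0}q_k(x_n)^2=\frac14.\tag{3.4}$$

The function $Tx$ takes only the values $0$ and $1$, and $E_2Tx=x(t_2,t_3,\dots)$. It follows that $q_0(Tx)=0$ and $q_k(Tx)=q_{k-1}(x)$ for $k\ge1$. For $k\ge1$, $q_k$ is a seminorm vanishing on constants. Therefore

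$$q_k(x_{n+1})\le\sum_{i=1}^kw_iq_{k-i}(x_n),\quad\forall k\ge1.\tag{3.5}$$

The sequence $u=u_1$ satisfies $u(0)=1$ and $u(k)=\sum_{i\le k}w_iu(k-i)$. Since $q_0\le1/2$, induction on $n$ gives $q_k(x_n)\le u(k)/2$.

Pass to a subsequence along which $q_k(x_n)\to c_k$ for every $k$, with $c_0=\liminf_nq_0(x_n)$. By the proof of Lemma 2.1,

$$\|x_{n+1}-x_n\|_2^2\le\|x_{n+1}-x_n\|_1\longrightarrow0.$$

So (3.5) yields $c_k\le\sum_{i\le k}w_ic_{k-i}$ for $k\ge1$, and hence $c_k\le c_0u(k)$. Since $u\in\ell^2$, dominated convergence in (3.4) gives $1/4\le c_0^2U_1$. Finally,

$$\|x-Tx\|_1\ge\int\min\{x,1-x\}\ge q_0(x)^2.\qquad\square$$

**Theorem 3.7.** *Let $w_1>0$. The following are equivalent:*

(a) *$F(\sum_iw_iT^i)=F(T)$ for every nonexpansive self-mapping $T$ of a bounded closed convex subset of a Banach space;*

(b) *condition* (1.4) *holds.*

*If $\sum\alpha_n=\infty$, they are also equivalent to:*

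(c) *for every such $T$, every contraction $f$ of its domain and every $x_1$, the scheme* (1.1) *with $T_i=T^i$ satisfies $\|x_n-Tx_n\|\to0$.*

*Proof.* Condition (1.4) says that $U_1=\infty$. So Theorem 3.5 with $\delta=0$ gives (a)⇔(b). Since $U_r\uparrow U_1$, Lemma 2.1 and Theorem 3.5(1) give (b)⇒(c). Lemma 3.6 gives (c)⇒(b). □

Let $\omega(\delta)$ be the supremum of $\|x-Tx\|/D$ over all $X,C,T,x$ with $\|x-Sx\|\le\delta D$. By Theorem 3.5,

$$\frac1{2U_r}\le\omega(\delta)\le\frac2{w_1U_r}.\tag{3.6}$$

**Corollary 3.8.** (1) *The condition*

$$\sum_{n=0}^\infty\frac1{(\alpha_0+\dots+\alpha_n)^2}=\infty$$

*implies* (1.4), *and is equivalent to it if $\{w_i\}$ is nonincreasing. It holds whenever $\sum\alpha_n^2<\infty$.*

(2) *Let $\alpha_n=(n+1)^{-\beta}$ with $0<\beta\le1$. Then* (1.4) *holds if and only if $\beta\ge1/2$. As $\delta\to0$,*

$$\omega(\delta)\asymp\begin{cases}1,&0<\beta<1/2,\\1/\log(1/\delta),&\beta=1/2,\\\delta^{2-1/\beta},&1/2<\beta<1,\\\delta\log(1/\delta),&\beta=1.\end{cases}$$

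*Proof.* Since $\operatorname{Re}(1-W)\ge w_1(1-\cos\theta)$, the range $1\le|\theta|\le\pi$ contributes a bounded amount to $U_r$. Also $|1-rW|\asymp\delta+|1-W|$ for $\delta\le1$. Lemma 2.6 and the substitution $t=1/\theta$ give

$$U_r\ge c\int_1^\infty\frac{dt}{(\delta t+m(t))^2},$$

and the two sides are comparable for nonincreasing weights. Taking $\delta=0$ proves the first statement of (1). If $\sum\alpha_n^2<\infty$, then $m(n)^2=O(n)$, which proves the second.

In (2) the weights are decreasing. We have $m(t)\asymp t^{1-\beta}$ for $\beta<1$, and $m(t)\asymp1+\log t$ for $\beta=1$. Split the integral where $\delta t=m(t)$ and apply (3.6). □

Finally, we determine which abelian groups carry a detecting probability. We first show that a drift gains one dimension over the symmetric case.

**Lemma 3.9.** *Let $G$ be abelian and let $p:G\to\mathbb Z^d$ be a surjective homomorphism with finite kernel. Let $\mu$ be a finitely supported generating probability, and put $v=\sum_g\mu(g)p(g)$. If $d=0$, or if $d\le3$ and $v\ne0$, then $\psi_1\equiv1$.*

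*Proof.* If $d=0$, the walk is irreducible and recurrent, so $\psi_1$ is constant.

Otherwise put $\ell(g)=\langle v,p(g)\rangle$. Let $\{Y_n\}$ be the $\mu$-walk from $0$, let $\tau$ be the first $n$ with $\ell(Y_n)>0$, and let $\nu$ be the law of $Y_\tau$. The steps of $\ell(Y_n)$ are bounded and have positive mean, so $\tau$ has an exponential tail. Thus $p(Y_\tau)$ has a finite second moment. Denote its mean by $v'$.

The characters $e^{\mathrm i\langle\theta,p(\cdot)\rangle}$ form an open subgroup of $\widehat G$, on which

$$|1-\hat\nu|\le|\langle\theta,v'\rangle|+M|\theta|^2.$$

For small $t$, the set $\{|\theta|\le t,\ |\langle\theta,v'\rangle|\le t^2\}$ has measure at least $ct^{d+1}\ge ct^4$. On it, $|1-\hat\nu|^{-2}\ge ct^{-4}$. Since these sets shrink to a point, $\int|1-\hat\nu|^{-2}=\infty$. By Lemma 2.5, the function $\psi_1^\nu$ associated with $\nu$ equals $1$ on the support of $\nu$.

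The process $\psi_1(h-Y_n)$ is a bounded supermartingale, so $\nu*\psi_1\le\psi_1$. Lemma 2.4(2) gives $\psi_1\ge\psi_1^\nu$. By Lemma 2.4(3), $\{\psi_1=1\}$ is a subgroup, and we have shown that it contains the support of $\nu$.

Choose $g_+$ in the support of $\mu$ with $\ell(g_+)>0$. The support of $\nu$ contains $g_+$. For each $g$ in the support of $\mu$, it also contains $g+kg_+$ for some $k\ge0$. Hence it generates $G$. □

In the next two lemmas, $G$ is a countable abelian group of rank at least four, $\mu$ is any generating probability, and $z=1-\hat\mu$. The method of Corollary 3.4(2) is not enough here, because $\int|z|^{-2}$ may diverge.

Choose independent elements $g_1,\dots,g_4$ in the support of $\mu$. Since $\mathbb R^4$ is divisible, there is a homomorphism $p:G\to\mathbb R^4$ sending them to the standard basis. Put $\gamma_\theta=e^{\mathrm i\langle\theta,p(\cdot)\rangle}$ and $\Pi=[-\pi,\pi]^4$. Let $K\subset\widehat G$ be the annihilator of $g_1,\dots,g_4$. For measurable $v\ge0$, we have

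$$\int_{\widehat G}v=\frac1{(2\pi)^4}\int_K\int_\Pi v(\kappa\gamma_\theta)\,d\theta\,d\kappa.\tag{3.7}$$

Moreover,

$$\operatorname{Re}z(\kappa\gamma_\theta)\ge\sum_{j=1}^4\mu(g_j)(1-\cos\theta_j)\ge c|\theta|^2,\quad\forall\kappa\in K,\ \theta\in\Pi.\tag{3.8}$$

**Lemma 3.10.** *We have $\displaystyle\int_{\widehat G}\Big(\operatorname{Im}\frac1z\Big)^2<\infty$.*

*Proof.* Write $z(\gamma_\eta)=a(\eta)+\mathrm ib(\eta)$. We first show that

$$\int_\Pi\frac{|b(\eta)+t|}{|a(\eta)+\mathrm i(b(\eta)+t)|^3}\,d\eta\le M,\quad\forall t\in\mathbb R.\tag{3.9}$$

For every real $y$,

$$\sum_{j\ge0}4^{-j}|\sin2^jy-2^j\sin y|\le M(1-\cos y).\tag{3.10}$$

Indeed, by periodicity we may take $0<|y|\le\pi$. Then the $j$th term is at most $2y^2\min\{2^j|y|,(2^j|y|)^{-1}\}$.

Fix $\eta\in\Pi\setminus\frac12\Pi$. For $k\ge0$, put

$$A_k=4^ka(2^{-k}\eta),\qquad B_k=4^kb(2^{-k}\eta),\qquad Z_k=A_k+\mathrm i(B_k+4^kt).$$

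By (3.8), $|Z_k|\ge A_k\ge c$. Averaging (3.10) with $y=2^{-n}\langle\eta,p(g)\rangle$ against $\mu$ gives

$$\sum_{k=0}^n|B_k-2^{k-n}B_n|\le MA_n,\quad\forall n\ge0.\tag{3.11}$$

Suppose that $m<n$ and $|Z_m|,|Z_n|\le s$. The identity

$$\operatorname{Im}Z_m-2^{m-n}\operatorname{Im}Z_n=(B_m-2^{m-n}B_n)-(2^{m+n}-4^m)t$$

and (3.11) give $4^m|t|\le Ms$. Hence $|B_m|\le Ms$. Applying (3.11) at the index $m$, we obtain $\sum_{k\le m}|\operatorname{Im}Z_k|\le Ms$.

Use this for the two largest members of an arbitrary finite subset of $\{k:|Z_k|\le s\}$; a subset with one member needs no argument. We conclude that

$$\sum_{k:\,|Z_k|\le s}|\operatorname{Im}Z_k|\le Ms,\quad\forall s>0.$$

Grouping the indices according to the dyadic size of $|Z_k|\ge c$ now gives $\sum_k|\operatorname{Im}Z_k|/|Z_k|^3\le M$, uniformly in $t$ and $\eta$. By a change of variables in each shell $2^{-k}(\Pi\setminus\frac12\Pi)$, the integral of this sum over $\Pi\setminus\frac12\Pi$ is the left side of (3.9). This proves (3.9).

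Now fix $\kappa\in K$. Let $\theta_0$ minimize $\operatorname{Re}z(\kappa\gamma_\theta)$ on $\Pi$, and put $z_0=z(\kappa\gamma_{\theta_0})$ and $a_0=\operatorname{Re}z_0$. For $\theta\in\Pi$, write $\eta=\theta-\theta_0$, $z=z(\kappa\gamma_\theta)$ and $\zeta=z(\gamma_\eta)$. Minimality and (3.8) give

$$\operatorname{Re}z\ge c(a_0+|\eta|^2).$$

So the points with $\eta\notin\Pi$ contribute at most $M$ to the integral of $(\operatorname{Im}(1/z))^2$ over $\Pi$.

Let $\eta\in\Pi$. The identity $1-st=(1-s)+(1-t)-(1-s)(1-t)$ and the Cauchy–Schwarz inequality give $|z-z_0-\zeta|^2\le4a_0a(\eta)$. Therefore

$$\Big|\frac1z-\frac1{z_0+\zeta}\Big|^2\le\frac{4a_0a(\eta)}{|z|^2(a_0+a(\eta))^2}\le\frac{Ma_0}{(a_0+|\eta|^2)^3}.$$

The integral of the last expression over $\mathbb R^4$ is bounded independently of $a_0$. Also, $(\operatorname{Im}(z_0+\zeta)^{-1})^2$ is at most the integrand of (3.9) with $t=\operatorname{Im}z_0$. Thus the integral over $\Pi$ is bounded uniformly in $\kappa$, and (3.7) finishes the proof. □

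**Lemma 3.11.** *There is a bounded even function $H\ge0$ on $G$ with $H-\mu*H\ge\frac12\mathbf 1_0$.*

*Proof.* Inverses and exponentials below are taken in the convolution algebra $\ell^1(G)$, and maxima and minima are pointwise. For $0<s\le1$, put

$$P_s=s\big((1+s)\mathbf 1_0-\mu\big)^{-1},\qquad Q_s=P_s^{*3},\qquad N=P_1*\exp\big(P_1+\tfrac12P_1^{*2}\big).$$

Then $P_s$ and $Q_s$ are probabilities, $\hat P_s=s/(s+z)$, and $N\ge\frac12\mathbf 1_0$. For $0<\lambda\le1$, define

$$E_\lambda=\exp\Big(\int_\lambda^1\max\{Q_s,\check Q_s\}\frac{ds}s\Big),\qquad H_\lambda=N*\check N*E_\lambda.$$

The functions $H_\lambda$ are nonnegative and even, and they increase as $\lambda\downarrow0$.

Differentiation shows that

$$\frac{\hat P_s^3}s=\frac d{ds}\Big[\log(s+z)-\hat P_s-\tfrac12\hat P_s^2\Big].$$

Comparing Fourier transforms, we get

$$\big((1+\lambda)\mathbf 1_0-\mu\big)*N*\exp\Big(\int_\lambda^1Q_s\frac{ds}s\Big)=\exp\big(P_\lambda+\tfrac12P_\lambda^{*2}\big)\ge\mathbf 1_0.$$

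Convolve this with $\check N$ and with the exponential of $\int_\lambda^1(\check Q_s-Q_s)_+\,ds/s$. The result is

$$(1+\lambda)H_\lambda-\mu*H_\lambda\ge\tfrac12\mathbf 1_0.$$

It therefore suffices to bound $\|E_\lambda\|_\infty$ uniformly in $\lambda$, for then $H=\lim_{\lambda\downarrow0}H_\lambda$ has the required properties.

Put

$$\sigma(s)=\|\min\{Q_s,\check Q_s\}\|_1,\qquad\Theta(s)=\int_s^1\sigma(t)\frac{dt}t,\qquad J(s)=\int_{\widehat G}|s+z|^{-3}.$$

Since $\|\max\{Q_s,\check Q_s\}\|_1=2-\sigma(s)$, we have $\|E_s\|_1=s^{-2}e^{-\Theta(s)}$. Fourier inversion, (3.7) and (3.8) give

$$\|Q_s\|_\infty\le s^3J(s)\le Ms^2.$$

From $E_\lambda=\mathbf 1_0+\int_\lambda^1\max\{Q_s,\check Q_s\}*E_s\,ds/s$, we now obtain

$$\|E_\lambda\|_\infty\le1+\int_0^1J(s)e^{-\Theta(s)}\,ds.\tag{3.12}$$

Next we bound $\Theta$ from below. We have

$$\sigma(t)\|Q_t\|_\infty\ge\sum_gQ_t(g)Q_t(-g)=t^6\int_{\widehat G}\operatorname{Re}\,(t+z)^{-6}.$$

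Since $\cos6\vartheta\ge1-18\sin^2\vartheta$, it follows that

$$\frac{\sigma(t)}t\ge c\int_{\widehat G}\Big(\frac{t^3}{|t+z|^6}-\frac{18t^3(\operatorname{Im}z)^2}{|t+z|^8}\Big).\tag{3.13}$$

Here $|z|\le2$ and $\operatorname{Re}z\ge0$, so $|t+z|\asymp t+|z|$. Consequently, for $s\le1/2$,

$$\int_s^1\frac{t^3\,dt}{|t+z|^6}\asymp\frac1{(s+|z|)^2}\asymp\int_s^1\frac{dt}{|t+z|^3},\qquad\int_0^1\frac{t^3(\operatorname{Im}z)^2}{|t+z|^8}\,dt\le M\Big(\operatorname{Im}\frac1z\Big)^2.$$

Integrating (3.13) and using Lemma 3.10, we find

$$\Theta(s)\ge c\int_s^1J(t)\,dt-M.$$

After enlarging $M$, this holds for all $s\in(0,1]$. Hence the integral in (3.12) is at most

$$e^M\int_0^1J(s)\exp\Big(-c\int_s^1J(t)\,dt\Big)\,ds\le\frac{e^M}c.\qquad\square$$

**Theorem 3.12.** *For a countable abelian group $G$, the following are equivalent:*

(a) *$G$ carries a detecting probability;*

(b) *$G$ carries a detecting probability which is positive at every element;*

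(c) *the rank of $G$ is at most three.*

*Proof.* Clearly (b)⇒(a). Lemmas 3.11 and 2.4(2), together with Theorem 3.3, give (a)⇒(c).

Assume (c). A finite group is covered by Lemma 3.9, so let $G=\{g_1,g_2,\dots\}$ be infinite. Let $G_k$ be the subgroup generated by $g_1,\dots,g_k$. We construct probabilities $\mu_k$ and integers $n_k\ge1$ inductively. Put $\mu_1=\mathbf 1_{g_1}$ and

$$\mu_k=(1-\varepsilon_k)\mu_{k-1}+\varepsilon_k\mathbf 1_{g_k},\qquad0<\varepsilon_k\le2^{-k}\big/\max_{j<k}n_j.$$

For small $\varepsilon_k$, the mean of $\mu_k$ in $G\otimes\mathbb R$ is nonzero unless $G_k$ is finite. Indeed, the mean becomes nonzero at the first element of infinite order, and small perturbations keep it nonzero. By Lemma 3.9, we can choose $n_k$ so that

$$\psi^{\mu_k}_{1,n_k}(g_j)>1-\frac1k,\quad\forall j\le k.$$

The $\mu_k$ converge in $\ell^1$ to a probability $\mu$ which is positive everywhere, and $\|\mu-\mu_k\|_1\le2^{1-k}/n_k$. Induction in (2.1) gives

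$$\|\psi^\mu_{1,n}-\psi^{\mu_k}_{1,n}\|_\infty\le n\|\mu-\mu_k\|_1.$$

Thus $\psi_1^\mu(g_j)\ge1-1/k-2^{1-k}$ for all $k\ge j$. So $\psi_1^\mu\equiv1$, and Theorem 3.3 gives (b). □

*Remark 3.13.* Write a detecting probability as $\mu=\sum_iw_i\mathbf 1_{g_i}$, with repetitions allowed. By splitting one atom into pieces proportional to $1/k^2$, we can arrange that $\sum\alpha_n=\sum iw_i=\infty$. By Lemma 2.1 and Theorem 3.3, the scheme (1.1) with $T_i=T_{g_i}$ then satisfies (1.2) for every representation in every Banach space.

*Remark 3.14.* Suppose that every group element, or every positive power, has positive weight. Then a counterexample requires a set without normal structure.

To see this, let $x=Sx$, let $O=\{T_ix:i\ge1\}$, and let $\Delta$ be the diameter of $O$. The continuous convex function $\varrho(y)=\sup_{v\in O}\|y-v\|$ is at most $\Delta$ on $\overline{\operatorname{conv}}\,O$, while nonexpansiveness gives $\varrho(x)\ge\Delta$. For each $y\in\operatorname{conv}O$, we can write $x=ty+(1-t)y'$ with $t>0$ and $y'\in\overline{\operatorname{conv}}\,O$. Hence $\varrho\equiv\Delta$ on $\overline{\operatorname{conv}}\,O$, and normal structure forces $\Delta=0$.

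*Remark 3.15.* (1) In Lemma 3.2, $T_e$ is a retraction. The positive results apply in particular when $T_e=I$, but we do not claim necessity within that smaller class of representations. This distinction does not affect Theorems 3.5 and 3.7.

(2) Among finitely generated groups, the existence of a detecting probability is left undecided only for nonabelian groups of growth degree three or four.
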